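# A Short Proof of Asymptotic Error Free Partitioning of Two Active Users over Noisy Boolean Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two out of $N$ users are active on a noisy Boolean multi-access channel. After $T$ rounds of common feedback, the users must be split into two groups that separate the active pair. For i.i.d. Bernoulli codewords and a channel whose output is not independent of its input, Wu, Wei, Wang, Vaidyanathan and Yuan showed that the average error probability vanishes when $T\ge (C_1+\xi)\log N$, for an explicit constant $C_1$ and any $\xi>0$. They estimate odd cycles of every length in a decoding graph, using large deviations of a non-stationary Markov chain. We give a short proof for the same code and the same decoder that involves no cycles. Markov's inequality shows that the active pair is, with high probability, an isolated edge of the graph. Non-negativity of relative entropy shows that $(C_1+\xi)\log N$ rounds are enough for this. The argument also replaces $C_1$ by a strictly smaller constant, the reciprocal of a conditional mutual information.

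**Index Terms:** partition problem, noisy Boolean channel, random coding, graph coloring, conditional mutual information

## I. Introduction

Users who share a channel can avoid collisions without learning which of the others are active. They only need an assignment of turns under which no two active users have the same turn.

**The Partition Problem:** An unknown set of $K$ users from $\mathcal N=\{1,\dots,N\}$ is active. The task is to divide $\mathcal N$ into $K$ groups with one active user in each. As in the main theorem of Wu *et al.* [1], we take $K=2$ throughout.

**The Channel:** In each round, both active users send a bit fixed in advance, and everyone observes a noisy copy of the OR of the two bits. The noise changes $0$ to $1$ with probability $q_{10}$ and $1$ to $0$ with probability $q_{01}$, independently from round to round.

**Our Approach and Main Results:** Theorem 1 of [1] gives a number of rounds that suffices for vanishing average error under Bernoulli random coding, when $q_{10}+q_{01}\ne1$. Its decoder joins two users by an edge if the OR of their codewords is jointly typical with the feedback, and then 2-colors a largest bipartite subgraph.

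The analysis in [1] excludes odd cycles through the active pair. For each cycle length it builds a four-state non-stationary Markov chain and computes a moment generating function, including boundary terms. It then compares the resulting exponents uniformly in the length.

We show that in the same range of $T$, with high probability, neither active user has an inactive neighbor. Only single edges then need to be estimated. This works whenever $(\log N)/T$ stays a fixed distance below a conditional mutual information $J$, and a short computation shows that $J$ is at least the rate in [1]. The proof uses the weak law of large numbers, Markov's inequality and the non-negativity of relative entropy.

**Prior Work:** Hajek [3] studied the information needed to separate active users. Wu *et al.* treated its transmission over a Boolean channel, without noise in [2] and with noise in [1]. Both papers analyze random coding through odd cycles, and we know of no other method of proof for the theorem of [1]. That theorem concerns the Bernoulli ensemble specifically: in the noiseless case, a designed matrix gives vanishing average error with $T$ growing arbitrarily slowly [2]. We therefore keep both the ensemble and the decoder of [1].

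Our tools are classical. The single-edge estimate is Shannon's likelihood ratio bound [4], applied to the event that exactly one of two codewords is wrong. This event is familiar from multi-access coding [5, Sec. 15.3] and from group testing [6], [7, Ch. 4]. The comparison of rates uses the usual normalization of an exponentially tilted transition matrix, and is the easy half of the variational formula for Markov chain rate functions [8, Sec. 3.1]. Both steps are proved below from first principles. Our contribution is the observation that they suffice for the theorem of [1].

Sections II and III describe the model and the decoder. Section IV states the theorem and outlines its proof, Section V compares the rates, and Section VI concludes. The appendices contain the proofs.

## II. System Model and Random Coding

### A. Formulation

Logarithms are natural, and $\mathbf 1(\cdot)$ is the indicator function. User $i$ has a codeword $\mathbf x_i=(x_{i,1},\dots,x_{i,T})\in\{0,1\}^T$, which is row $i$ of a matrix $\mathbf X$ known to all users. The noise is described by the binary transition law $W$ with
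$$W(1|0)=q_{10},\qquad W(0|1)=q_{01}.$$
Given $\mathbf X$ and the active pair $\{i,j\}$, the feedback bits $\mathbf y=(y_1,\dots,y_T)$ are independent, and $y_t$ has law $W(\cdot\,|\,x_{i,t}\vee x_{j,t})$.

The active pair is uniformly distributed. A decoder maps $(\mathbf X,\mathbf y)$ to a partition of $\mathcal N$ into two groups, and it errs if the active users fall in the same group.

### B. Random Coding

The entries of $\mathbf X$ are i.i.d. with law $\pi(1)=p$, $\pi(0)=1-p$, independently of the active pair. Let $P_e^{(N)}$ be the error probability averaged over $\mathbf X$, the active pair and the noise. The *Bayesian decoder* selects a partition with the largest posterior probability of being correct, so it minimizes $P_e^{(N)}$ among all decoders.

A single round is represented by a triple $(U,V,Y)$. Here $U$ and $V$ are independent with law $\pi$, and given them $Y$ has law $W(\cdot\,|\,U\vee V)$. Write $p_w=\Pr(Y=w)$.

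We allow all $q_{10},q_{01}\in[0,1]$ with $q_{10}+q_{01}\neq1$, and all $0<p<1$. In particular $p_0,p_1>0$. In the remaining cases $Y$ is independent of $(U,V)$, the rate in [1] is zero, and there is nothing to prove.

## III. A Graph Coloring Approach for Decoding

### A. The coloring decoder

We use the decoder of [1, Sec. III-B], which has a parameter $\epsilon>0$. Let $f_{ij}(w,b)$ be the fraction of rounds $t$ in which $(y_t,\;x_{i,t}\vee x_{j,t})=(w,b)$.

1. Form a graph $\mathcal H$ on $\mathcal N$. The pair $\{i,j\}$ is an edge iff, for all $w,b\in\{0,1\}$,
$$\bigl|f_{ij}(w,b)-\Pr(Y=w,\;U\vee V=b)\bigr|\le \epsilon/4, \tag{1}$$
and $f_{ij}(w,b)=0$ whenever the probability in (1) is zero.
2. Delete as few edges as possible to make $\mathcal H$ bipartite. Output a proper 2-coloring of the remaining graph that uses both colors.

### B. Reduction to an isolated edge

Call an edge *isolated* if it shares no endpoint with another edge. Step 2 never deletes an isolated edge, because restoring it would leave the graph bipartite. Its endpoints therefore receive different colors.

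By symmetry of the ensemble, the probability that the active pair is an isolated edge is the same for every active pair. From now on let that pair be $\{1,2\}$. For the coloring decoder, and hence also for the Bayesian decoder,
$$P_e^{(N)}\le \Pr\bigl(\{1,2\}\text{ is not an isolated edge of }\mathcal H\bigr). \tag{2}$$

## IV. Main Result: Sufficient Condition for $K=2$

The rate defined in [1] is
$$C(p)=p_0\varphi_0+p_1\varphi_1,\qquad \varphi_w=\sup_{\lambda\in\mathbb R}\bigl(\lambda a_w-\log\rho_+(\lambda)\bigr), \tag{3}$$
where
$$a_1=\frac{(1-p)^2q_{10}}{p_1},\qquad a_0=\frac{(1-p)^2(1-q_{10})}{p_0},$$
$$\rho_+(\lambda)=\frac12\Bigl(p+(1-p)e^\lambda+\sqrt{\bigl(p-(1-p)e^\lambda\bigr)^2+4p(1-p)}\Bigr).$$
Note that $a_w=\Pr(U=V=0\mid Y=w)$. Also $C(p)\ge0$, since $\rho_+(0)=1$.

The rate that arises in our proof is
$$J(p)=I(V;Y\mid U)=H(Y|U)-H(Y|U,V). \tag{4}$$
In terms of the binary entropy function $h$,
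$$J(p)=(1-p)\Bigl[h\bigl((1-p)q_{10}+p(1-q_{01})\bigr)-(1-p)h(q_{10})-p\,h(1-q_{01})\Bigr],$$
which is positive because $h$ is strictly concave and $q_{10}\neq 1-q_{01}$.

**Theorem 1.** *Let $K=2$ and $q_{10}+q_{01}\ne1$. Let $\mathbf X$ have i.i.d. Bernoulli$(p)$ entries with $0<p<1$, and fix $\xi>0$. Then $C(p)\le J(p)$, and if*
$$\frac{T}{\log N}\ge\frac1{J(p)}+\xi, \tag{5}$$
*then $P_e^{(N)}\to0$ as $N\to\infty$. This holds for the Bayesian decoder, and for the coloring decoder with any sufficiently small fixed $\epsilon>0$.*

*In particular, when $p$ is chosen to maximize $C(p)$, we have $P_e^{(N)}\to0$ whenever*
$$\frac{T}{\log N}\ge C_1+\xi,\qquad C_1=\frac1{\max_pC(p)}.$$

The last assertion is Theorem 1 of [1]. We show that the right side of (2) vanishes. An isolated edge lies on no cycle, so the stricter success criterion used in the analysis of [1] is met as well: the active pair is an edge, and no odd cycle contains it.

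Appendix A gives the full proof, which has two steps.

1) Keep one active user, and replace the other by an inactive user. The likelihood of $\mathbf y$ under this false pair, divided by its likelihood given the retained codeword alone, has mean $1$. Outside an event of vanishing probability, the false pair can be an edge only if this ratio reaches about $e^{TJ(p)}$. There are fewer than $2N$ such pairs, so under (5) Markov's inequality excludes all of them.

2) For each $\lambda$, the quantity maximized in (3) equals $\mathrm E[\log (Q(V|U)/\pi(V))\mid Y=w]$ for a certain $2\times2$ transition matrix $Q$. No transition matrix gives a larger value than the true conditional law of $V$. Averaging over $w$ yields $C(p)\le J(p)$.

## V. Comparison

Under the hypotheses of Theorem 1, the inequality $C(p)\le J(p)$ is strict. This is shown in Appendix B and is not needed for the theorem. Applied at the maximizer of $C(p)$, it shows that (5) improves on the constant $C_1$.

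Group testing identifies both active users. With Bernoulli$(p)$ codewords its rate is
$$C_g(p)=\min\bigl\{J(p),\tfrac12 I(U,V;Y)\bigr\};$$
see [6] and [7, Ch. 4]. The first term accounts for false pairs that contain one active user, and the second for false pairs that contain none. Pairs of the second kind do not touch the edge $\{1,2\}$, which is why only the first term appears in (5).

For example, take the noiseless channel and $p=0.3$. Then $J(p)=(1-p)h(p)$, and (3) reduces to the expression found in [2],
$$C(p)=-\bigl(1-(1-p)^2\bigr)\log\frac{p+\sqrt{4p-3p^2}}2-(1-p)^2\log(1-p).$$
The coefficients of $\log N$ are $1/C_g\approx2.89$, $1/C\approx2.45$ and $1/J\approx2.34$.

## VI. Conclusion

For two active users and Bernoulli random coding, the achievability theorem of [1] holds because the active pair forms a connected component of the decoding graph with high probability. Proving this takes a single-edge estimate, and it gives the larger rate $I(V;Y\mid U)$. We have considered sufficiency only. The necessary condition in [1, Theorem 2] is a separate statement, and we make no claim that (5) is optimal.

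## Appendix A: Proof of Theorem 1

Write $C=C(p)$ and $J=J(p)$.

### A. The active pair is an isolated edge

**Lemma 1.** *For every $\delta>0$ and every sufficiently small fixed $\epsilon>0$,*
$$\Pr\bigl(\{1,2\}\text{ is not an isolated edge of }\mathcal H\bigr)\le\eta_T+2Ne^{-T(J-2\delta)},$$
*where $\eta_T$ does not depend on $N$ and tends to $0$ as $T\to\infty$.*

*Proof.* Define the likelihoods
$$L_{ij}=\prod_{t=1}^T W(y_t\,|\,x_{i,t}\vee x_{j,t}),\qquad L_i=\prod_{t=1}^T p_{Y|U}(y_t\,|\,x_{i,t}).$$
If $\{i,j\}$ is an edge, then $\frac1T\log L_{ij}=\sum f_{ij}(w,b)\log W(w|b)$, where the sum runs over the pairs $(w,b)$ with $W(w|b)>0$. By (1), this is within $\frac\epsilon4\sum|\log W(w|b)|$ of $-H(Y|U,V)$. So for small $\epsilon$, every edge satisfies
$$L_{ij}\ge e^{-T(H(Y|U,V)+\delta)}. \tag{6}$$

The triples $(x_{1,t},x_{2,t},y_t)$ are i.i.d. copies of $(U,V,Y)$, whose law is symmetric in $U$ and $V$. By the weak law of large numbers, outside an event of probability $\eta_T\to0$,
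$$\{1,2\}\text{ is an edge}\quad\text{and}\quad L_1,L_2\le e^{-T(H(Y|U)-\delta)}. \tag{7}$$

Now let $i\in\{1,2\}$ and $j\ge3$. The codeword $\mathbf x_j$ is independent of $(\mathbf x_i,\mathbf y)$, so
$$\mathrm E[L_{ij}\mid\mathbf x_i,\mathbf y]=\prod_{t=1}^T\sum_{v\in\{0,1\}}\pi(v)\,W(y_t\,|\,x_{i,t}\vee v)=L_i .$$
Since $L_i>0$ almost surely, the ratio $L_{ij}/L_i$ has mean $1$.

If (7) holds and $\{i,j\}$ is an edge, then (4) and (6) give $L_{ij}/L_i\ge e^{T(J-2\delta)}$. By Markov's inequality, this last event has probability at most $e^{-T(J-2\delta)}$. A union bound over the $2(N-2)$ choices of $(i,j)$ proves the lemma. ∎

### B. Comparing the rates

**Lemma 2.** $C\le J$.

*Proof.* Fix $w\in\{0,1\}$ and $\lambda\in\mathbb R$. The number $\rho=\rho_+(\lambda)$ is the larger root of
$$(\rho-p)\bigl(\rho-(1-p)e^\lambda\bigr)=p(1-p), \tag{8}$$
so both factors on the left are positive. Hence
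$$Q(1|1)=1-Q(0|1)=\frac p\rho,\qquad Q(0|0)=1-Q(1|0)=\frac{(1-p)e^\lambda}\rho$$
defines a transition matrix with positive entries. For all $u,v\in\{0,1\}$,
$$\frac{Q(v|u)}{\pi(v)}\cdot\frac{Q(u|v)}{\pi(u)}=\frac{e^{2\lambda\mathbf 1(u=v=0)}}{\rho^2}. \tag{9}$$
For $u=v$ this is the definition of $Q$, and for $u\ne v$ it is (8).

Take logarithms in (9) and average over the law of $(U,V)$ given $Y=w$. That law is symmetric, so the two factors on the left contribute equally. Therefore
$$\lambda a_w-\log\rho=\mathrm E\Bigl[\log\frac{Q(V|U)}{\pi(V)}\Bigm|Y=w\Bigr]\le \mathrm E\Bigl[\log\frac{p_{V|U,Y}(V|U,w)}{\pi(V)}\Bigm|Y=w\Bigr]. \tag{10}$$
The inequality holds because the gap between its two sides is an average of relative entropies,
$$\sum_u\Pr(U=u\mid Y=w)\;D\bigl(p_{V|U,Y}(\cdot|u,w)\,\big\|\,Q(\cdot|u)\bigr)\ge0, \tag{11}$$
where terms of zero weight are omitted.

The right side of (10) does not depend on $\lambda$, so it bounds $\varphi_w$. Multiplying by $p_w$ and summing over $w$ gives $C\le I(V;U,Y)$. Since $U$ and $V$ are independent, $I(V;U,Y)=I(V;Y\mid U)=J$. ∎

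### C. Completing the proof

Define $\delta>0$ by $J-3\delta=(1/J+\xi)^{-1}$. Condition (5) then reads $N\le e^{T(J-3\delta)}$, and it forces $T\to\infty$ as $N\to\infty$. By (2) and Lemma 1,
$$P_e^{(N)}\le\eta_T+2e^{-\delta T}\longrightarrow0 .$$
If $p$ maximizes $C(p)$, Lemma 2 gives $C_1=1/C\ge1/J$. Thus $T/\log N\ge C_1+\xi$ implies (5). ∎

## Appendix B: Strictness of the Rate Inequality

Choose $w$ with $W(w|1)>0$. Then both weights in (11) are positive.

Suppose that $C=J$. Then (11) tends to $0$ along some sequence of values of $\lambda$. Along this sequence $Q(\cdot|u)\to p_{V|U,Y}(\cdot|u,w)$ for $u=0,1$, by Pinsker's inequality.

Given $U=1$, the variables $V$ and $Y$ are independent. Hence $Q(1|1)=p/\rho\to p$, so $\rho\to1$ and $Q(0|1)\to1-p$. Identity (9) with $u\neq v$ now gives $Q(1|0)\to p$, so that
$$p=\Pr(V=1\mid U=0,\,Y=w)=\frac{p\,W(w|1)}{p\,W(w|1)+(1-p)W(w|0)}.$$
This forces $W(w|0)=W(w|1)$, contradicting $q_{10}+q_{01}\ne1$. Hence $C<J$. ∎
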